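\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\tL}{\widetilde{\mathbf{L}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\tu}{\widetilde{\mathbf{u}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\title{The limits of small perturbation analysis:\\ random edge changes erase delocalized graph eigenvectors}
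\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Small perturbation analysis predicts the Laplacian eigenvectors of a perturbed graph from those of the nominal one. It is used to assess the stability of Graph Convolutional Neural Networks (GCNs) when a small fraction of the edges changes. We ask when this prediction is correct. We prove that, on \emph{every} large graph of bounded degree, randomly changing an arbitrarily small fixed fraction of the edges erases almost all delocalized eigenvectors: each becomes nearly orthogonal to every eigenvector of the perturbed graph. No assumption on the spectrum is needed. We then give quantitative criteria for the validity and for the breakdown of the analysis. For Erd\H{o}s--R\'enyi graphs whose average degree $\bar d$ is a power of the number of nodes, the two criteria match. The first-order formulas tolerate $\bar d^{\,1+o(1)}$ deleted edges in the whole graph, about as many as meet a single node.
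\end{abstract}

\section{Introduction}
Graph signal processing describes data on a network through the eigenvectors of its Laplacian, which act as a Fourier basis. Graph filters and Graph Convolutional Neural Networks (GCNs) are defined or analyzed in this basis \cite{bruna,gama}. In applications the edges are uncertain, so one would like to know what happens to the basis when some of them change. Ceci and Barbarossa \cite{ceci} proposed first-order formulas that give the effect of each edge using only the nominal graph. Testa, Battiloro, Sardellitti and Barbarossa \cite{testa} built GCN stability bounds on these formulas, assuming that the perturbed edges are a small fraction of the total, and proposed the same tools as a route to a transferability theory. In this paper we study whether a small fraction is enough.

\smallskip\noindent\textbf{Related works.}
The works \cite{gama,gao,zhang} give upper bounds on the change in the output of a GCN under deterministic or random perturbations. They do not decide whether individual eigenvectors persist. That question has been studied for random matrices, following Chatterjee \cite{chatterjee}. Resampling thresholds for the top eigenvector are known for Wigner matrices \cite{blz} and sparse matrices \cite{bl}. The work in \cite{zk} treats further eigenvectors, variance profiles and resampling schemes. The work in \cite{cehk} proves optimal decorrelation of the bulk eigenvectors of two deformations of one Wigner matrix. All these results rely on the randomness of the nominal matrix. In physics, the principle that extended states are the ones sensitive to perturbations goes back to Edwards and Thouless \cite{thouless}. We know of no earlier theorem of this kind for arbitrary graphs.

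\smallskip\noindent\textbf{Contribution.}
Our main result, Theorem~\ref{th:main}, holds for every deterministic graph of bounded degree. It says that a typical eigenvector can survive a random perturbation only to the extent that its energy sits on a vanishing fraction of the nodes. On large tori and on regular graphs of large girth, almost the entire Fourier basis is lost. The proof shows that, in the local limit of the graphs, two independent perturbations are correlated at equal frequencies only through their point spectra. It covers singular continuous spectrum as well. Theorems~\ref{th:valid} and~\ref{th:break} then give quantitative criteria for validity and breakdown, and Theorem~\ref{th:er} combines them into a sharp threshold for Erd\H{o}s--R\'enyi graphs.

\section{Small Perturbation Analysis and Eigenvector Survival}
Let $\mathcal G=\{\mathcal N,\mathcal E\}$ be a simple graph with $N$ nodes. For a pair of nodes $m$, let $\ba_m\in\mathbb R^N$ have entries $1$ and $-1$ at the two nodes and $0$ elsewhere. The Laplacian $\bL=\sum_{m\in\mathcal E}\ba_m\ba_m^T$ has ordered eigenvalues $\lambda_i$ and orthonormal eigenvectors $\bu_i$. To \emph{flip} a pair is to delete it if it is an edge and to insert it otherwise. Flipping a set $\mathcal E_p$ gives a Laplacian $\tL=\bL+\Delta\bL$ with eigenpairs $(\widetilde\lambda_j,\tu_j)$. For distinct eigenvalues and $|\mathcal E_p|\ll|\mathcal E|$, the works \cite{ceci,testa} use $\widetilde\lambda_i\approx\lambda_i+\delta\lambda_i$ and $\tu_i\approx\bu_i+\delta\bu_i$, where
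\begin{equation}\label{eq:first}
\delta\lambda_i=\bu_i^T\Delta\bL\bu_i,\qquad
\delta\bu_i=\sum_{j\ne i}\frac{\bu_j^T\Delta\bL\bu_i}{\lambda_i-\lambda_j}\,\bu_j .
\end{equation}

We define the \emph{survival} of $\bu_i$, and its average, by
\[
s_i=\max_j\,(\bu_i^T\tu_j)^2,\qquad \bar s=\frac1N\sum_i\E s_i .
\]
The maximum discounts any reordering of the eigenvalues. In a multiple eigenspace of $\tL$, where the graph singles out no basis, we draw the basis uniformly at random. Since $\bu_i^T\delta\bu_i=0$, we have $\|\pm\tu_j-(\bu_i+\delta\bu_i)\|\ge1-\sqrt{s_i}$ for every $j$. So the approximation fails whenever $s_i$ is small.

We measure localization by the energy on large entries,
\[
\ell_i(\delta)=\sum_{x:\,|u_i(x)|>\delta}u_i(x)^2 .
\]
This sum involves at most $\delta^{-2}$ nodes. We write $\bP_I$ for the spectral projector of $\tL$ on a set $I$, and $\bP_\lambda=\bP_{\{\lambda\}}$.

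\section{Spectral Graph Convolutional Layers}
A spectral layer \cite{bruna} has one coefficient per frequency and computes $\mathbf y=\sigma(\sum_i h_i\bu_i\bu_i^T\mathbf x)$. To run it on the perturbed graph, choose a permutation $i\mapsto j(i)$ and compute $\widetilde{\mathbf y}=\sigma(\sum_i h_i\tu_{j(i)}\tu_{j(i)}^T\mathbf x)$. The permutation may depend on both bases.

Survival limits the stability of such a layer. Let $\sigma$ be the ReLU, let the $h_i$ be independent uniform signs, and let $\mathbf x$ be standard Gaussian, all independent of the bases and of the permutation. The expected squared distance between the two filter outputs is $2N-2\sum_i\E(\bu_i^T\tu_{j(i)})^2\ge2N(1-\bar s)$. By the identity $t=\sigma(t)-\sigma(-t)$ and the symmetry of $\mathbf x$, the ReLU keeps at least a quarter of it. Since $\E\|\mathbf y\|^2=N/2$,
\begin{equation}\label{eq:gcn}
\E\|\mathbf y-\widetilde{\mathbf y}\|^2\ge(1-\bar s)\,\E\|\mathbf y\|^2 .
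\end{equation}
When $\bar s\to0$, the error is as large as the output itself.

\section{Survival Bound on Graphs of Bounded Degree}
Consider any sequence of graphs with $N\to\infty$. Fix $d\ge2$ and $p\in(0,1/2]$. We use the following assumptions, of which the third is optional.
\begin{enumerate}[label=\textbf{H\arabic*.}]
\item \textbf{(Bounded degree)} The pairs that may flip form a set $\mathcal F\supseteq\mathcal E$, and the graph $\{\mathcal N,\mathcal F\}$ has maximum degree at most $d$.
\item \textbf{(Random perturbation)} Each $m\in\mathcal F$ flips independently, with probability $p_m\in[p,1-p]$. We let $\omega_m\in\{0,1\}$ indicate that $m$ is an edge of the perturbed graph.
\item \textbf{(Homogeneity)} The graphs $\{\mathcal N,\mathcal F\}$, with edge marks $\E\omega_m$ and a uniformly random root, converge locally \cite{al} to a law supported on finitely many rooted marked graphs.
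\end{enumerate}

\begin{theorem}\label{th:main}
Assume \textbf{H1} and \textbf{H2}, and let $\delta_N=\sqrt{K/N}$ for any fixed $K$. Then, for every choice of the eigenbases $\{\bu_i\}$,
\begin{equation}\label{eq:main}
\frac1N\sum_{i=1}^N\big(\E s_i-\ell_i(\delta_N)\big)_+\longrightarrow0 .
\end{equation}
If \textbf{H3} also holds, then \eqref{eq:main} holds for every sequence $\delta_N\to0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\noindent\textbf{Remarks.}
The sequence is arbitrary, so the first statement is uniform over all graphs and probabilities allowed by \textbf{H1} and \textbf{H2}. By a diagonal argument, it remains true for some $p=p_N\to0$ and $K=K_N\to\infty$ that depend only on $d$. Thus $o(|\mathcal E|)$ random deletions leave a typical eigenvector with no more survival than the energy it has on $o(N)$ nodes. The theorem allows $o(N)$ exceptions, such as eigenvectors that describe a few well-separated communities.

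\begin{corollary}
Suppose that the graphs have bounded degree and converge locally to an infinite regular tree or to a lattice $\mathbb Z^D$. Delete each edge independently with a fixed probability $p\in(0,1/2]$. Then $\bar s\to0$.
\end{corollary}
\begin{proof}
\textbf{H3} holds with $\mathcal F=\mathcal E$. The spectral measure of $\bL$ at a uniformly random node $x$ converges in probability to that of the limit graph, which has no atoms. If $|u_i(x)|>\delta$, this measure has an atom larger than $\delta^2$. Hence $N^{-1}\sum_i\ell_i(\delta)\to0$ for each fixed $\delta$, and therefore for some $\delta_N\to0$.
\end{proof}

Higher-order terms cannot repair the approximation.

\begin{corollary}
Assume \textbf{H1} and \textbf{H2}, and fix $K$ and $D$. Let $\mathbf q_1,\dots,\mathbf q_N$ be $\mathbb R^N$-valued polynomials in $\omega$ of degree at most $D$, with $\E\|\mathbf q_j\|^2\le1$. Let $A_j$ be the event that $\widetilde\lambda_j$ is simple and $\|\tu_j\|_\infty^2\le K/N$. Then $N^{-1}\sum_j\E[1_{A_j}|\mathbf q_j^T\tu_j|]\to0$.
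\end{corollary}
\begin{proof}
Put $\bv_j=\pm1_{A_j}\tu_j$, with the sign that makes $\mathbf q_j^T\bv_j\ge0$. Obtain $\omega^*$ from $\omega$ by resampling each coordinate with probability $1/2$. Conditionally on $\omega$, apply the uniform form of Theorem~\ref{th:main}, with $p/2$ in place of $p$. This gives $\sum_j\E[\bv_j(\omega)^T\bv_j(\omega^*)]=o(N)$. In the orthonormal Fourier expansion for the product law of $\omega$, the left side equals $\sum_j\sum_{S\subseteq\mathcal F}2^{-|S|}\|\widehat{\bv}_j(S)\|^2$. So the parts of the $\bv_j$ of degree at most $D$ have total squared norm $o(N)$. The claim follows by Cauchy--Schwarz.
\end{proof}

\section{Quantitative Criteria under Random Edge Deletions}
We now allow arbitrary degrees. Each edge $m$ of a fixed graph is deleted independently with probability $p\le1/2$, which may depend on $N$. Let $\xi_m$ indicate its deletion. Then
\[
\tL=(1-p)(\bL-\bW),\qquad \bW=\frac1{1-p}\sum_{m\in\mathcal E}(\xi_m-p)\ba_m\ba_m^T .
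\]
For a simple eigenvalue $\lambda_i$ with gap $g_i=\min_{j\ne i}|\lambda_j-\lambda_i|$, put
\[
\bR_i=\frac{\bu_i\bu_i^T}{g_i}+\sum_{j\ne i}\frac{\bu_j\bu_j^T}{|\lambda_j-\lambda_i|},\qquad
\theta_i=\|\bR_i^{1/2}\bW\bR_i^{1/2}\| .
\]
This weighted norm comes from relative perturbation theory \cite{wahl}, and the next theorem adapts that theory to edge deletions.

\begin{theorem}\label{th:valid}
We have $\E\theta_i^2\le2p\sum_{m\in\mathcal E}(\ba_m^T\bR_i\ba_m)^2$. If $\theta_i\le1/8$, then $\widetilde\lambda_i$ is simple and has an eigenvector $\bu_i+\mathbf z$, with $\mathbf z\perp\bu_i$, such that
\[
\|\mathbf z\|\le3\theta_i,\qquad
\|\mathbf z-\delta\bu_i\|\le9\theta_i^2+p\theta_i,\qquad
|\widetilde\lambda_i-\lambda_i-\delta\lambda_i|\le3g_i\theta_i^2 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:valid}.\end{proof}

For the opposite direction, let $\|\bL\|\le\Lambda\le2N$. Let $\mathcal I\subset[\Lambda/8,\infty)$ be an interval of length $w$, and let $1\le K\le w/40$. Write $\bG(z)=(\tL-z)^{-1}$. We assume:
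\begin{enumerate}[label=\textbf{H\arabic*.},start=4]
\item \textbf{(Delocalization)} $\|\bu_i\|_\infty^2\le K/N$ for all $i$ in a set $\mathcal J$.
\item \textbf{(Bounded resolvent)} With probability at least $1-N^{-10}$, all entries of $\bG(\lambda+\ii\eta)$ have modulus at most $K/w$, for all $\lambda\in\mathcal I$ and $Kw/N\le\eta\le w$.
\end{enumerate}

\begin{theorem}\label{th:break}
Let $\Theta=p\Lambda N/(w^2K^{10}\log N)\ge2$. Under \textbf{H4} and \textbf{H5}, with an absolute constant $C$,
\[
\alpha:=\frac1N\,\E\sum_{i\in\mathcal J}\sum_{\lambda\in\mathcal I}\|\bP_\lambda\bu_i\|^4\le\frac{C}{\sqrt{\log\Theta}} .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:break}.\end{proof}

\noindent\textbf{Remarks.}
If the degrees are comparable and $\Lambda$ is of their order, then $p\Lambda N$ is of the order of the expected number of deleted edges. The theorem compares this number with the squared width $w^2$ of the spectral interval. The total number of edges plays no role in the comparison.

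\section{The Threshold for Erd\H{o}s--R\'enyi Graphs}
Let $\mathcal G$ be the random graph $G(N,q)$, and assume that $\bar d=qN$ satisfies $N^\beta\le\bar d\le N/2$ for a fixed $\beta>0$. Delete each edge with probability $p\le1/2$, and let $k=pq\binom N2$ be the expected number of deleted edges. In this section, expectations include the choice of $\mathcal G$. For a fixed $\gamma\in(0,1/2)$, call $i$ a \emph{bulk index} if $\gamma N\le i\le(1-\gamma)N$.

\begin{theorem}\label{th:er}
Fix $\varepsilon>0$.
\begin{enumerate}[label=(\roman*)]
\item If $k\le\bar d^{\,1-\varepsilon}$, then $\theta_i\to0$ in probability, uniformly over bulk indices. Hence \eqref{eq:first} is accurate in the sense of Theorem~\ref{th:valid}, and $\bar s\to1$.
\item If $k\ge\bar d^{\,1+\varepsilon}$, then $\bar s\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the following results of Huang and Landon \cite[Theorems 2.5 and 2.9, Corollaries 2.6 and 2.7, Lemma 3.4]{hl}, rescaled to $\bL$. Fix $\nu>0$. There are constants $A\ge1$ and $C$ such that, with probability at least $1-N^{-20}$ for large $N$:
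\begin{enumerate}[label=(\alph*)]
\item all bulk eigenvalues satisfy $|\lambda_i-\bar d|\le A\sqrt{\bar d}$;
\item all bulk eigenvectors satisfy $\|\bu_i\|_\infty^2\le N^{\nu-1}$;
\item the entries of $(\bL-\lambda-\ii\eta)^{-1}$ are at most $C/\sqrt{\bar d}$ in modulus whenever $|\lambda-\bar d|\le A\sqrt{\bar d}$ and $\eta\ge\eta_0:=N^{\nu-1}\sqrt{\bar d}$.
\end{enumerate}
Moreover, the rescaled bulk gaps have the same limit law as for the Gaussian orthogonal ensemble. Hence $g_i\ge N^{-2\nu}\eta_0$ with probability $1-o(1)$, uniformly over bulk indices.

(i) By (a) and (c), the spectral measure of $\bL$ at any node gives mass at most $2C\eta/\sqrt{\bar d}$ to $[\lambda_i-\eta,\lambda_i+\eta]$ when $\eta\ge\eta_0$. Summing over dyadic $\eta$, the diagonal entries of $\bR_i$ are $O((\eta_0/g_i+\log N)/\sqrt{\bar d})$. So, for $\mathcal G$ in an event of probability $1-o(1)$, Theorem~\ref{th:valid} gives $\E[\theta_i^2\mid\mathcal G]=O(kN^{4\nu}/\bar d)$. This tends to zero if $4\nu<\beta\varepsilon$. Finally, $s_i\ge(1+9\theta_i^2)^{-1}$ when $\theta_i\le1/8$, and $\gamma$ is arbitrary.

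(ii) The perturbed graph has the law $G(N,q(1-p))$, so (a) and (c) hold for it with $(1-p)\bar d$ in place of $\bar d$. Let $\mathcal I$ be the corresponding interval, whose length is of order $\sqrt{\bar d}$. Let $\mathcal J$ be the set of bulk indices, $\Lambda=3\bar d$ and $K=N^\nu$, with $10\nu<\beta\min(\varepsilon,1)$. The norm $\|\bL\|$ is at most twice the maximum degree, hence at most $\Lambda$ with probability $1-o(1)$. By (b) and Markov's inequality, $\mathcal G$ also satisfies \textbf{H4} and \textbf{H5} with probability $1-o(1)$. Since $\Theta\to\infty$, Theorem~\ref{th:break} gives $\alpha\to0$. Now
\[
s_i\le\Big(\sum_{\lambda\in\mathcal I}\|\bP_\lambda\bu_i\|^4\Big)^{1/2}+\|\bP_{\mathbb R\setminus\mathcal I}\bu_i\|^2 .
\]
Averaging over $i$ gives $\limsup\bar s\le4\gamma$, and $\gamma$ is arbitrary.
\end{proof}

\noindent\textbf{Remarks.}
The admissible fraction of perturbed edges is therefore $N^{-1+o(1)}$, whatever the density in this range.

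\section{Conclusions}
We showed that the condition $|\mathcal E_p|\ll|\mathcal E|$ does not justify the first-order eigenvector formula. On graphs of bounded degree, and up to a vanishing fraction of exceptions, it can do so only for eigenvectors concentrated on $o(N)$ nodes. On Erd\H{o}s--R\'enyi graphs, the right condition compares $|\mathcal E_p|$ with the average degree. By \eqref{eq:gcn}, the breakdown affects layers that treat frequencies individually. It does not contradict the stability of smooth filters, which respond almost equally to eigenvectors of nearby frequencies. It does show that this stability cannot be derived from the persistence of single eigenvectors.

Two questions remain open. Theorem~\ref{th:main} gives no rate of convergence. We also do not know whether its second statement holds without \textbf{H3}.

\appendix
\section{Proof of Theorem~\ref{th:main}}\label{app:main}

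\subsection{A lemma on rank-one perturbations}
For a bounded function $g$ of $t\in\mathbb R$, write $\mathcal A_\eta g=\eta\int_{\mathbb R}e^{-\eta|t|}g(t)\,dt$. The next lemma uses the Borel transform, as in the Aronszajn--Donoghue theory of rank-one perturbations \cite{simon}.

\begin{lemma}\label{lem:rank}
Let $H$ and $H'$ be bounded self-adjoint operators on two Hilbert spaces, and let $H_1=H+\phi\,aa^*$ with $\phi=\pm1$. Let $V,V_1$ be bounded operators with $HV=VH'$ and $H_1V_1=V_1H'$. Suppose that, along one sequence $\eta\downarrow0$,
\begin{equation}\label{eq:mix}
\mathcal A_\eta\|(V_1-V)e^{\ii tH'}c\|\to0\quad\text{for every vector }c .
\end{equation}
Then $V^*a=0$.
\end{lemma}
\begin{proof}
Let $\mu$ be the spectral measure of $H$ at $a$, and let $F(z)=\int(y-z)^{-1}d\mu(y)$. Put $b=V^*a$ and $b_1=V_1^*a$. The intertwining relations extend to bounded Borel functions of the operators. For $\psi(t)=e^{-\ii tH_1}e^{\ii tH}a$ they give
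\begin{equation}\label{eq:diff}
V_1^*\psi(t)-b=e^{-\ii tH'}(V_1-V)^*e^{\ii tH}a .
\end{equation}
We have $\psi'(t)=-\ii\phi\,(\int e^{\ii ty}d\mu(y))\,e^{-\ii tH_1}a$. Integration by parts yields
\[
\eta\int_0^\infty e^{-\eta t}\psi(\pm t)\,dt=\big(1+\phi F(H_1\mp\ii\eta)\big)a .
\]
Apply $V_1^*$ and use \eqref{eq:mix} and \eqref{eq:diff}. For both signs,
\begin{equation}\label{eq:weak}
\big(1+\phi F(H'\mp\ii\eta)\big)b_1\to b\quad\text{weakly}.
\end{equation}
Subtract the two relations and pair with $b_1$. This gives $\int\im F(x+\ii\eta)\,d\nu_1(x)\to0$, where $\nu_1$ is the spectral measure of $H'$ at $b_1$. By Fatou's lemma, $\nu_1$ is carried by
\[
Z=\{x:\liminf_{\eta\downarrow0}\im F(x+\ii\eta)=0\}.
\]
So the left side of \eqref{eq:weak} lies in the range of $1_Z(H')$, and hence so does $b$.

On the other hand, $\im F(x+\ii\eta)\ge\mu([x-\eta,x+\eta])/(2\eta)$. By the differentiation theorem for measures, this ratio has a limit in $(0,\infty]$ for $\mu$-almost every $x$. Thus $\mu(Z)=0$, and $b=1_Z(H')V^*a=V^*1_Z(H)a=0$.
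\end{proof}

\subsection{Two independent perturbations in the local limit}
It suffices to prove \eqref{eq:main} along a further subsequence of any given subsequence. By compactness, we may assume that the graphs $\{\mathcal N,\mathcal F\}$, with marks $\E\omega_m\in[p,1-p]$, converge locally to a random rooted marked graph $(\Gamma,o)$. Given $\Gamma$, draw two independent configurations $\omega,\omega'$ according to the marks. Let $H,H'$ be their Laplacians on $\ell^2(\Gamma)$, with spectral projectors $P_I,P'_I$. Let $e_x$ be the unit vector at the node $x$.

The network $(\Gamma,\omega,\omega',o)$ is a local limit of finite networks, so it is unimodular. We use two standard consequences \cite[Lemma 2.3 and Section 5]{al}.
\begin{enumerate}[label=(U\arabic*)]
\item A property that holds almost surely at the root holds almost surely at every node.
\item On uniformly bounded operators that are measurable, isomorphism-equivariant functions of the unrooted network, $\tau(A)=\E\langle e_o,Ae_o\rangle$ is a trace. In particular, the norm $\|A\|_\tau=(\E\|Ae_o\|^2)^{1/2}$ satisfies $\|AB\|_\tau\le\|A\|_\tau$ when $B$ is a contraction.
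\end{enumerate}
Left multiplication by $H$ and right multiplication by $H'$ are commuting self-adjoint operators on $L^2(\tau)$. Let $\Pi$ be their joint spectral measure at the identity, so that $\Pi(I\times J)=\tau(P_IP'_J)$. Its first marginal $\rho$ is the limit of the expected eigenvalue distribution of $\tL$.

\begin{lemma}\label{lem:diag}
$\Pi\{(x,y):x=y\}=\E\sum_{\lambda}\langle P_\lambda e_o,P'_\lambda e_o\rangle$.
\end{lemma}
\begin{proof}
Consider the contractions $V_\eta=\eta\int_0^\infty e^{-\eta t}e^{-\ii tH}e^{\ii tH'}dt$. In $L^2(\Pi)$ they correspond to $\eta/(\eta+\ii(x-y))$, which tends to $1_{x=y}$ as $\eta\downarrow0$. So $V_\eta$ converges in $L^2(\tau)$. Along a subsequence, $V_\eta e_o$ converges almost surely. By (U1), along this subsequence $V_\eta$ almost surely converges strongly to a contraction $V$. We have $\tau(V)=\Pi\{x=y\}$. Also $HV=VH'$, because $\|HV_\eta-V_\eta H'\|\le2\eta$. If $H'c=\lambda c$, the spectral theorem gives $Vc=P_\lambda c$. It remains to show that $VP'_{\rm c}=0$, where $P'_{\rm c}$ projects on the continuous subspace of $H'$.

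Let a superscript $m$ mean that $\omega_m$ is flipped, with $\omega'$ unchanged. Given $(\Gamma,o,\omega')$, the law of the flipped configuration has density at most $1/p$ with respect to the law of $\omega$. Thus $V^m$ exists almost surely for all $m$, and $H^mV^m=V^mH'$.

We now verify \eqref{eq:mix} by approximating $V$ with an operator on which one flip has a compact effect. This step is inspired by Popa's mixing arguments for Bernoulli actions \cite{popa}. Put $B_t=e^{\ii tH'}P'_{\rm c}$, and sum over the edges $m$ within distance $r$ of $o$. By (U2) and the density bound, for every $\eta'>0$,
\[
\E\sum_m\mathcal A_\eta\|(V^m-V)B_te_o\|
\le C_{d,p,r}\|V-V_{\eta'}\|_\tau+\E\sum_m\mathcal A_\eta\|(V^m_{\eta'}-V_{\eta'})B_te_o\| .
\]
Since $H^m-H$ has rank one, Duhamel's formula shows that $V^m_{\eta'}-V_{\eta'}$ is compact. For a compact operator $T$, the time averages of $\|TB_te_o\|$ tend to zero, by the RAGE theorem \cite[Theorem XI.115]{rs}. So the last term vanishes as $\eta\downarrow0$, by bounded convergence. Letting then $\eta'\downarrow0$, we see that the left side tends to zero with $\eta$.

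Choose $\eta_r\downarrow0$ so that the left side for radius $r$ is at most $2^{-r}$. Almost surely, $\mathcal A_{\eta_r}\|(V^m-V)B_te_o\|\to0$ for every $m$. By (U1) the same holds with every $e_x$ in place of $e_o$, and by density with every vector.

Apply Lemma~\ref{lem:rank}, with $H'$, $V$ and $V^m$ restricted to the continuous subspace. We get $\ba_m^TVP'_{\rm c}=0$ for every edge $m$ of $\Gamma$. Hence $VH'P'_{\rm c}=HVP'_{\rm c}=0$. On its continuous subspace $H'$ has dense range, so $VP'_{\rm c}=0$.
\end{proof}

We return to the finite graphs. A \emph{grid of mesh $\eta$} is a finite family of consecutive disjoint intervals of length $\eta$ that covers $[0,2d]$, and whose endpoints are not atoms of $\rho$. Put $\overline{\bP}_I=\E\bP_I$. Given $R$, the \emph{near part} of a matrix keeps the entries $(x,y)$ at distance at most $R$ in $\{\mathcal N,\mathcal F\}$. The \emph{far part} keeps the other entries.

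\begin{lemma}\label{lem:local}
For every $\varepsilon>0$ there is an $R$ such that every grid of sufficiently small mesh satisfies $\lim_NN^{-1}\sum_I\|\overline{\bP}_I^{\rm far}\|_F^2\le\varepsilon$.
\end{lemma}
\begin{proof}
The square of an expected entry is the expected product of that entry in two independent copies. Therefore
\begin{align}
N^{-1}\|\overline{\bP}_I\|_F^2&\to\Pi(I\times I),\label{eq:all}\\
N^{-1}\|\overline{\bP}^{\rm near}_I\|_F^2&\to\E\sum_{\operatorname{dist}(o,y)\le R}P_I(o,y)P'_I(o,y).\label{eq:near}
\end{align}
Indeed, for a polynomial $g$ in place of $1_I$, the corresponding limits follow from local convergence. They extend to $1_I$ because $N^{-1}\E\|g(\tL)-\bP_I\|_F^2\to\int|g-1_I|^2d\rho$, which can be made arbitrarily small.

Sum over $I$ and let the mesh tend to zero. The right side of \eqref{eq:all} tends to $\Pi\{x=y\}$. The signed measures $I\mapsto P_I(o,y)$ and $I\mapsto P'_I(o,y)$ have total variation at most one. So the right side of \eqref{eq:near} tends to
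\[
\E\sum_{\operatorname{dist}(o,y)\le R}\ \sum_\lambda P_\lambda(o,y)P'_\lambda(o,y).
\]
By Cauchy--Schwarz, the absolute values of these terms, over all $y$ and $\lambda$, sum to at most one. By Lemma~\ref{lem:diag}, the expression tends to $\Pi\{x=y\}$ as $R\to\infty$.
\end{proof}

\subsection{From frequency bands to eigenvectors}
Call an eigenvalue of $\tL$ \emph{thin} if its multiplicity is at most $\sqrt N$. We bound the number of thin eigenvalues by an integrality argument of the kind used by L\"uck \cite{luck}.

\begin{lemma}\label{lem:int}
An interval of length $\eta<1$ contains at most $\sqrt N+N\sqrt{\log(2d)/\log(1/\eta)}$ thin eigenvalues, counted with multiplicity.
\end{lemma}
\begin{proof}
The nonzero differences $\widetilde\lambda_j-\widetilde\lambda_l$ are the nonzero eigenvalues of the integer matrix $\tL\otimes\mathbf I-\mathbf I\otimes\tL$. Their product is a nonzero integer, and each has modulus at most $2d$. So at most $N^2\log(2d)/\log(1/\eta)$ of them have modulus at most $\eta$. If the interval contains $n$ thin eigenvalues, there are at least $n(n-\sqrt N)$ such differences.
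\end{proof}

Fix $\varepsilon\in(0,1)$, and take $R$ from Lemma~\ref{lem:local} applied with $\varepsilon^3$. A ball of radius $R$ has at most $D=d^{R+1}$ nodes. We will choose a small $\gamma>0$, and then a grid of small mesh $\eta$. Write $\bu_i=\bv_i+\mathbf r_i$, where $\bv_i$ keeps the entries of modulus at most $\delta_N$. Thus $\|\mathbf r_i\|^2=\ell_i(\delta_N)$.

\smallskip\noindent\emph{Step 1: the spectrum of $\bv_i$ concentrates.}
For each grid interval $I$, choose a continuous $f_I$ with $1_I\le f_I\le1$ that vanishes at distance $\eta/2$ or more from $I$. Then $\sum_If_I\le3$.

For a fixed polynomial $g$, flipping $m$ changes $g(\tL)$ only in rows and columns within a bounded distance of $m$. So it changes $\bv_i^Tg(\tL)\bv_i$ by at most a constant times the energy of $\bv_i$ on these nodes. These bounds are each $O(\delta_N^2)$, and their sum over $m$ is $O(1)$. By the Efron--Stein inequality, the variance is $O(\delta_N^2)$. By uniform approximation, the variance of $\bv_i^Tf_I(\tL)\bv_i$ tends to zero, uniformly in $i$.

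Let $\mathcal C_i$ be the set of $I$ with $\E\,\bv_i^Tf_I(\tL)\bv_i\ge\varepsilon$. It is deterministic and has at most $3/\varepsilon$ elements. With probability $1-o(1)$, uniformly in $i$,
\begin{equation}\label{eq:conc}
\|\bP_I\bv_i\|^2\le2\varepsilon\quad\text{for all }I\notin\mathcal C_i .
\end{equation}

\noindent\emph{Step 2: four kinds of perturbed eigenvectors.}
Call $I$ \emph{light} if $\rho(I)\le\gamma$. At most $1/\gamma$ intervals are not light. Let $\bQ_i$ be the sum of $\bP_I$ over the light $I\in\mathcal C_i$. Each $\tu_j$, with $\widetilde\lambda_j\in I$, falls in at least one of the following cases.
\begin{enumerate}
\item $\widetilde\lambda_j$ is not thin. For a uniformly random basis of an eigenspace of dimension $n$, we have $\E\sum_j(\bu_i^T\tu_j)^4=3\|\bP_\lambda\bu_i\|^4/(n+2)$. So these vectors contribute $O(N^{-1/4})$ to $\E s_i$.
\item $\widetilde\lambda_j$ is thin and $I$ is not light. By Lemma~\ref{lem:int}, there are at most $\varepsilon N+o(N)$ such $j$, if $\eta$ is small enough given $\gamma$. Their total contribution to $\sum_is_i$ is at most their number.
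\item $I\notin\mathcal C_i$. On the event \eqref{eq:conc}, $(\bu_i^T\tu_j)^2\le\|(\mathbf I-\bQ_i)\mathbf r_i\|^2+5\sqrt\varepsilon$.
\item $I\in\mathcal C_i$ is light. Then $(\bu_i^T\tu_j)^2\le\|\bQ_i\bu_i\|^2\le\|\bQ_i\mathbf r_i\|^2+2\bu_i^T\bQ_i\bv_i$.
\end{enumerate}
Adding the four nonnegative bounds and taking expectations gives
\begin{equation}\label{eq:four}
\sum_i\big(\E s_i-\|\mathbf r_i\|^2\big)_+\le6\sqrt\varepsilon\,N+o(N)+2\sum_i|\bu_i^T(\E\bQ_i)\bv_i| .
\end{equation}

\noindent\emph{Step 3: the last sum.}
For light $I$, let $\mathcal J_I=\{i:I\in\mathcal C_i\}$ and $n_I=|\mathcal J_I|$. Then $\sum_In_I\le3N/\varepsilon$. With suitable signs, the last sum in \eqref{eq:four} equals
\[
\sum_{I\text{ light}}\langle\mathbf M_I,\overline{\bP}_I\rangle_F,\qquad\mathbf M_I=\sum_{i\in\mathcal J_I}\pm\bu_i\bv_i^T .
\]
The $\bu_i$ are orthonormal, so $\|\mathbf M_I\|_F^2\le n_I$. By Cauchy--Schwarz and the choice of $R$, the far parts contribute at most $2\varepsilon N+o(N)$.

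Suppose that $\delta_N^2=K/N$. Then $M_I(x,y)^2\le(Kn_I/N)\sum_{i\in\mathcal J_I}u_i(x)^2$, so $\|\mathbf M_I^{\rm near}\|_F^2\le DKn_I^2/N$. Also $\|\overline{\bP}_I\|_F^2\le\tr\overline{\bP}_I\le(\gamma+o(1))N$. The near parts therefore contribute at most $(3N/\varepsilon)\sqrt{DK\gamma}+o(N)$.

Suppose instead that \textbf{H3} holds, and let $\pi_0>0$ be the least probability of one of the finitely many rooted limits. By (U1), $\E[P_I(y,y)\mid\Gamma]\le\rho(I)/\pi_0$ for all $y$. The matrix $\E[P_I\mid\Gamma]$ is positive semidefinite, so the limit in \eqref{eq:near} is at most $D\rho(I)^2/\pi_0^2$. The near parts then contribute at most $N\sqrt{3D\gamma/\varepsilon}/\pi_0+o(N)$.

In both cases, choose $\gamma$ so that the near parts contribute at most $\varepsilon N+o(N)$. Then choose $\eta$ as required by case 2 and Lemma~\ref{lem:local}. The upper limit of the left side of \eqref{eq:main} is at most $12\sqrt\varepsilon$, and $\varepsilon$ is arbitrary. \qed

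\section{Proof of Theorem~\ref{th:valid}}\label{app:valid}
Drop the index $i$ from $\bu_i,g_i,\bR_i,\theta_i$, and put $\bB=\bR^{1/2}\bW\bR^{1/2}$. Independence gives $\E\|\bB\|_F^2=\frac p{1-p}\sum_m(\ba_m^T\bR\ba_m)^2$, which proves the first claim.

Let $\theta\le1/8$. On the circle $|z-\lambda_i|=g/2$, the matrix $\bR^{1/2}(\bL-z)\bR^{1/2}$ is diagonal in the eigenbasis, with entries of modulus at least $1/2$. So no eigenvalue of $\bL-t\bW$ meets this circle for $0\le t\le1$. The $i$-th eigenvalue of $\bL-\bW$ is therefore simple, and equals $\lambda_i+b$ with $|b|<g/2$.

Write its eigenvector as $c\bu+\bR^{1/2}\bzeta$ with $\bzeta\perp\bu$. Let $\bQ=\mathbf I-\bu\bu^T$ and $\mathbf J=\operatorname{sgn}(\bL-\lambda_i)$. Applying $\bQ\bR^{1/2}$ to the eigenvalue equation gives
\begin{equation}\label{eq:zeta}
(\mathbf J-b\bR-\bQ\bB)\bzeta=c\sqrt g\,\bQ\bB\bu .
\end{equation}
On $\bu^\perp$, the matrix on the left has an inverse of norm at most $3$. So $c\ne0$, and we take $c=1$. Then $\|\bzeta\|\le3\sqrt g\,\theta$, and $\mathbf z=\bR^{1/2}\bzeta$ has norm at most $3\theta$.

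Pairing the eigenvalue equation with $\bu$ gives $b+\bu^T\bW\bu=-\sqrt g\,\bu^T\bB\bzeta$, which has modulus at most $3g\theta^2$. This proves the eigenvalue estimate, since $\widetilde\lambda_i-\lambda_i-\delta\lambda_i=(1-p)(b+\bu^T\bW\bu)$. It also gives $|b|\le2g\theta$. By \eqref{eq:zeta}, $\|\bzeta-\sqrt g\,\mathbf J\bB\bu\|\le3\theta\|\bzeta\|\le9\sqrt g\,\theta^2$. Finally, $\sqrt g\,\bR^{1/2}\mathbf J\bB\bu=\delta\bu_i/(1-p)$, and this vector has norm at most $\theta$. \qed

\section{Proof of Theorem~\ref{th:break}}\label{app:break}
We construct a statistic for each edge that, if $\alpha$ is large, decreases on average when the edge is deleted. We then show that the resulting correlation with the $\xi_m$ cannot be large.

\smallskip\noindent\emph{Step 1: the statistic.}
Constants $c,C$ are absolute. Since $\alpha\le1$, we may assume that $\Theta$ is large. Put $\bar k=p\Lambda N\le N^2$, and note that $2|\mathcal E|=\tr\bL\le\Lambda N$. For a number $n\in[K\Theta^{1/8},K\Theta^{1/4}]$ to be chosen, set
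\[
\kappa=1/\log\Theta,\qquad h=nw/N,\qquad\eta=h/\kappa,\qquad b_0=n/N .
\]
As $K\le n\le\bar k^{1/4}\le\sqrt N$ and $\Theta\le N^2$, both $h$ and $\eta$ lie in the range of \textbf{H5}.

For $\lambda\in\mathcal I$, write $\bG(\lambda+\ii\eta)=\bX+\ii\bY$ with $\bX,\bY$ real symmetric. Define
\begin{gather*}
\chi_i=h\im\bu_i^T\bG(\lambda+\ii h)\bu_i\in[0,1],\qquad\bchi=\sum_{i\in\mathcal J}\chi_i\bu_i\bu_i^T,\\
b_m=\ba_m^T\bchi\ba_m,\qquad\bc_m=\frac{\bchi\ba_m}{\sqrt{b_m+b_0}},\qquad f_m=\eta\,\bc_m^T\bX\bc_m .
\end{gather*}
We have $\|\bc_m\|\le1$ and $\|\eta\bX\|\le1/2$, so $|f_m|\le1/2$.

Let $\Omega$ be the event in \textbf{H5}, and write $\langle\,\cdot\,\rangle=\E[1_\Omega\int_{\mathcal I}(\cdot)\,d\lambda/h]$. Then $\langle1\rangle\le w/h$ and $\langle\chi_i\rangle\le\pi$. We insert $1_\Omega$ in the definition of $\alpha$, which changes it by at most $N^{-10}$.

A superscript $+$ on a quantity attached to $m$ means that $m$ has been deleted. The symbol $\sum'$ denotes a sum over the edges with $\xi_m=0$. By independence, $\E[(\xi_m-p)f_m]=p\,\E[(1-\xi_m)(f_m^+-f_m)]$. Sum over $m$, integrate, and discard the complement of $\Omega$, to get
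\begin{equation}\label{eq:ibp}
p\Big\langle\sum\nolimits'(f_m-f_m^+)\Big\rangle\le\Big\langle\Big|\sum_m(\xi_m-p)f_m\Big|\Big\rangle+\frac wh .
\end{equation}

\noindent\emph{Step 2: one deletion.}
Work on $\Omega$, with $\xi_m=0$. At both spectral parameters,
\[
\bG^+=\bG+T\bG\ba_m\ba_m^T\bG,\qquad T=(1-\ba_m^T\bG\ba_m)^{-1}.
\]
Here $|T-1|\le1/9$, because $|\ba_m^T\bG\ba_m|\le4K/w\le1/10$. Put $x_m=\ba_m^T\bchi\bX\ba_m$ and $y_m=\ba_m^T\bchi\bY\ba_m$. Then
\[
\bc_m^T(\bX-\bX^+)\bc_m=-\frac{\operatorname{Re}[T(x_m+\ii y_m)^2]}{b_m+b_0}\ge\frac{y_m^2/2-2x_m^2}{b_m+b_0}.
\]

The vector $\bc_m$ also changes. By orthonormality,
\[
\sum_i|\chi_i^+-\chi_i|\le2h\|\bG(\lambda+\ii h)\ba_m\|^2=2\im\ba_m^T\bG(\lambda+\ii h)\ba_m=:\sigma_m ,
\]
and $\int_{\mathbb R}\sigma_m\,d\lambda=4\pi$. By \textbf{H4}, $(\ba_m^T\bu_i)^2\le4K/N$. So $\bchi\ba_m$ changes by at most $2\sigma_m\sqrt{K/N}$ in norm, and $b_m$ by at most $4\sigma_mK/N$. It follows that
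\[
\|\bc_m^+-\bc_m\|\le\frac{2\sigma_m\sqrt{K/N}}{\sqrt{b_0}}+\frac{4\sigma_mK/N}{2b_0}\le4\sigma_m\sqrt{K/n}.
\]
Combining the two estimates,
\begin{equation}\label{eq:one}
f_m-f_m^+\ge\eta\,\frac{y_m^2/2-2x_m^2}{b_m+b_0}-4\sigma_m\sqrt{K/n}.
\end{equation}

\noindent\emph{Step 3: the terms $y_m$ are large.}
We have $\sum'y_m=\sum_i\chi_i\,\bu_i^T\bY\tL\bu_i$. Expand both factors in the eigenvalues of $\tL$. All terms are nonnegative, and we keep those in which the same eigenvalue $\lambda'\in\mathcal I$ appears twice. Such a term is at least $\Lambda\|\bP_{\lambda'}\bu_i\|^4/(32\eta)$ when $|\lambda-\lambda'|\le h$, and these $\lambda\in\mathcal I$ have measure at least $h$. Hence $\langle\eta\sum'y_m\rangle\ge\Lambda N\alpha/32$.

Also $\langle\sum'(b_m+b_0)\rangle\le\Lambda\langle\tr\bchi\rangle+|\mathcal E|\le4\Lambda N$. By Cauchy--Schwarz,
\begin{equation}\label{eq:y}
\Big\langle\sum\nolimits'\frac{\eta^2y_m^2}{b_m+b_0}\Big\rangle\ge c\,\Lambda N\alpha^2 .
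\end{equation}

\noindent\emph{Step 4: the terms $x_m$ are small at some scale.}
Let $\varphi(t)=t^2/(1+t^2)^2$, so that $\eta^2\bX^2=\varphi((\tL-\lambda)/\eta)$. Let $\mu_i$ be the spectral measure of $\tL$ at $\bu_i$, and let $Z$ be an independent standard Cauchy variable. Since $x_m^2\le b_m\|\bchi^{1/2}\bX\ba_m\|^2$,
\[
\Big\langle\sum\nolimits'\frac{\eta^2x_m^2}{b_m+b_0}\Big\rangle\le\Lambda\langle\tr(\bchi\,\eta^2\bX^2)\rangle
\le\pi\Lambda\sum_{i\in\mathcal J}\E\iint\varphi\Big(\frac{t-t'}\eta-\kappa Z\Big)d\mu_i(t)\,d\mu_i(t').
\]
The function $\sqrt\varphi$ is $1$-Lipschitz and bounded by $1$. Thus $\varphi(t-\kappa Z)\le2\varphi(t)+2\min(1,\kappa^2Z^2)$, and the last term has mean at most $C\kappa$. Moreover, $\int_0^\infty\varphi(t/\eta)\,d\eta/\eta\le1/2$ for every $t$. As $n$ varies, $\log\eta$ covers an interval of length $(\log\Theta)/8$. So some deterministic choice of $n$ gives
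\begin{equation}\label{eq:x}
\Big\langle\sum\nolimits'\frac{\eta^2x_m^2}{b_m+b_0}\Big\rangle\le C\Lambda N\kappa .
\end{equation}
By \eqref{eq:one}--\eqref{eq:x}, the left side of \eqref{eq:ibp} is at least
\begin{equation}\label{eq:left}
\frac{\bar k}{\eta}\Big(c\alpha^2-C\kappa-C\kappa^{-1}\sqrt{K/n}\Big).
\end{equation}

\noindent\emph{Step 5: the correlation is small.}
On $\Omega$ we have $\sum_i\chi_i\le h\im\tr\bG(\lambda+\ii h)\le Kn$. Expanding $f_m$ in the vectors $\bu_i$ gives $|\sum_m(\xi_m-p)f_m|\le(Kn)^2S$, where
\[
S=\sup\Big|\sum_m(\xi_m-p)\frac{(\ba_m^T\bu_i)(\ba_m^T\bu_j)}{b_0+\sum_{l\in\mathcal J}\chi_l(\ba_m^T\bu_l)^2}\Big| .
\]
The supremum is over $i,j\in\mathcal J$ and over \emph{all} numbers $\chi_l\ge0$ with $\sum_l\chi_l\le Kn$. This removes the dependence of $\bchi$ on the deletions.

Let $\psi_l(m)=N(\ba_m^T\bu_l)^2/(4K)\in[0,1]$ and $\psi=1-\sum_l\chi_l\psi_l/(Kn)$. Then $\psi$ is a convex combination of the function $1$ and the functions $1-\psi_l$. With $\varrho=4K^2/(1+4K^2)$, the reciprocal of the denominator in $S$ equals
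\[
b_0^{-1}(1-\varrho)\sum_{r\ge0}\varrho^r\psi(m)^r .
\]
For each $r$, the functions $m\mapsto(\ba_m^T\bu_i)(\ba_m^T\bu_j)\psi(m)^r$ lie in the convex hull of at most $(N+1)^{r+2}$ fixed functions $g$, each bounded by $4K/N$. Introduce independent uniform signs $\epsilon_m$. Symmetrization and the sub-Gaussian maximal inequality, applied conditionally on $\xi$, give
\[
\E\max_g\Big|\sum_m(\xi_m-p)g(m)\Big|\le2\,\E\max_g\Big|\sum_m\epsilon_m\xi_mg(m)\Big|\le\frac{CK}N\sqrt{(r+2)\,\bar k\log N}.
\]
By Jensen's inequality, $(1-\varrho)\sum_r\varrho^r\sqrt{r+2}\le\sqrt{4K^2+2}$. Hence $\E S\le CK^2\sqrt{\bar k\log N}/n$. The right side of \eqref{eq:ibp} is therefore at most $C(w/h)K^4n\sqrt{\bar k\log N}$.

Compare this with \eqref{eq:left}, and use $h=\kappa\eta$. We obtain
\[
\alpha^2\le C\Big(\kappa+\kappa^{-1}\sqrt{K/n}+\kappa^{-1}(n/K)\,\Theta^{-1/2}\Big).
\]
Since $\Theta^{1/8}\le n/K\le\Theta^{1/4}$, the right side is at most $C/\log\Theta$. \qed

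\end{document}
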